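# How Many Averages Can Differentially Private Stochastic Gradient Descent Release?

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for differentially private stochastic gradient descent (DP-SGD) are built from averages of the iterates, yet the noise is calibrated as if every iterate were published. We determine the asymptotic privacy of the averages themselves, for smooth strongly convex losses in fixed dimension. A run of $K$ epochs with a fixed batch size is cut into $M$ long blocks, and the $M$ block averages are released. As $K\to\infty$, there is a sharp transition at $M\asymp K^2$. Below it, the release has the guarantee of full-batch gradient descent with the same noise. At the transition, we find the exact worst-case Gaussian privacy parameter. Above it, privacy fails for every nontrivial loss. Hence the unmodified algorithm can use noise of order $\sqrt{K/n}$, whereas its trajectory requires order $1/\sqrt{\log n}$. Batch-means and random scaling intervals are then valid with no correction and no additional privacy budget.

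## 1 Introduction

DP-SGD is the standard method for fitting a model to sensitive records $z_1,\dots,z_n$. For a loss $l(z;\theta)$ with $\theta\in\mathbb R^p$, it computes

$$\theta^{(t)}=\theta^{(t-1)}-\eta_t\Big\{\frac1m\sum_{i\in I_t}\nabla l(z_i;\theta^{(t-1)})+\xi_t\Big\},\qquad t=1,\dots,T.\tag{1}$$

Here the $I_t$ are independent uniform $m$-subsets of $\{1,\dots,n\}$, and the $\xi_t$ are independent $N(0,\sigma_1^2I)$. The number of epochs is $K=mT/n$.

Xia, Zhang and Cai (2025) developed inference for the average $\bar\theta_T$ of these iterates. Let $\theta^*$ be the population minimizer, let $A$ and $S$ be the Hessian and the score covariance at $\theta^*$, and put $V=A^{-1}SA^{-1}$. They showed that $\bar\theta_T$ is approximately normal with covariance $V/n+V/(nK)+\sigma_1^2A^{-2}/T$. Their random scaling statistic is pivotal when $\sigma_1\to0$. Their guarantee under Gaussian differential privacy (GDP), however, uses a constant $\sigma_1$ and $T\asymp n^2$, so the interval must be corrected using a second privacy budget. That guarantee protects the whole trajectory, although the analyst reports only an estimate and an interval.

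Hiding iterates is known to improve the privacy of the *last* iterate (Feldman et al., 2018; Altschuler and Talwar, 2022; Bok, Su and Altschuler, 2024). Feldman, Koren and Talwar (2020) showed that this amplification can fail for the average of a general contractive iteration. Steinke et al. (2025) computed the exact last-iterate privacy for linear losses. They proposed it as a heuristic for other losses, and showed that a quadratic regularizer can violate it. Räisä, Jälkö and Honkela (2024) recovered full-batch accounting for the trajectory in a limit where the noise diverges. Batch means have been used with DP-SGD as postprocessing of private iterates (arXiv:2612.31823), and Pandey et al. (2026) obtained private confidence regions for one-pass averaged SGD from a sensitivity bound. To our knowledge, the privacy of the averages that inference for (1) actually uses has not been determined.

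### 1.1 Contributions

Let $\Delta$ be the gradient sensitivity, and define

$$\mu=\frac{\Delta\sqrt T}{n\sigma_1}.\tag{2}$$

With the same noise, $T$ steps of full-batch gradient descent are $\mu$-GDP. We obtain three results.

1. We show that $M$ block averages of (1) can be simulated from $M$ noisy large-batch gradients evaluated at one fixed point. On homogeneous datasets the converse also holds.
2. If $K\to\infty$ and $M/K^2\to\gamma$, the block averages are asymptotically $\mu_\gamma$-GDP, where
$$\mu_\gamma^2=\frac2\gamma\big(e^{\gamma\mu^2}-e^{\gamma\mu^2/2}\big),\qquad\mu_0=\mu.\tag{3}$$
This parameter cannot be improved, and no privacy remains when $\gamma=\infty$. Logarithmically below the transition, the guarantee extends to every polynomially small $\delta$.
3. We construct confidence intervals from the block averages alone. They attain the length of the nonprivate full-sample interval with nearly linearly many gradient evaluations.

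### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. Datasets are neighbors if they differ in one record. The privacy profile of two laws is $\delta(\varepsilon;P,P')=\sup_E\{P(E)-e^\varepsilon P'(E)\}$, and $\delta_\nu(\varepsilon)$ denotes the profile of $N(0,1)$ and $N(\nu,1)$. A release is $\nu$-GDP if its profile is at most $\delta_\nu$ for all neighbors (Dong, Roth and Su, 2022). It is *asymptotically* $\nu$-GDP if, for every $\varepsilon\ge0$, the supremum of its profile over neighbors has limit superior at most $\delta_\nu(\varepsilon)$. Proofs are in the Supplementary Material.

## 2 Block Averages of DP-SGD

Let $T=MB$ and $\mathcal B_j=\{(j-1)B+1,\dots,jB\}$. The release is $Y=(Y_1,\dots,Y_M)$, where

$$Y_j=\frac1B\sum_{t\in\mathcal B_j}\theta^{(t)}.$$

Thus $M=1$ gives $\bar\theta_T$, and $M=T$ gives the trajectory. We ask: *how large can $M$ be before the release costs more privacy than the estimate alone?* Put $\rho=\mu\sqrt M/K$.

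**Example 1.** Let $l(z;\theta)=(\theta-z)^2/2$, $m=1$ and $\eta_t=1$. Compare the dataset of zeros with a neighbor in which one record equals $\Delta$. Each iterate is a sampled record plus noise, so the trajectory exposes every use of that record if $\sigma_1\sqrt{\log T}\to0$.

After rescaling, $Y_j$ equals $Z_j$ for the first dataset and $Z_j+\rho N_j$ for the second. Here $Z_j\sim N(0,1)$, and $N_j$ counts the uses in block $j$. The means of the counts shift this vector by a distance $\mu$, for every $M$. Their fluctuations add about $\mu^2/K$ to the variance of each coordinate. Detecting that change takes order $K^2$ coordinates.

The same picture holds for nonlinear losses under the following conditions.

**Assumption 1.** There are positive constants $\lambda,L,L_2,\Delta$ such that, for all $z,z'$ and all $\theta,\theta'\in\mathbb R^p$,

$$\lambda I\preceq\nabla^2l(z;\theta)\preceq LI,\qquad\|\nabla^2l(z;\theta)-\nabla^2l(z;\theta')\|\le L_2\|\theta-\theta'\|,$$

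$$\|\nabla l(z;\theta)-\nabla l(z';\theta)\|\le\Delta.$$

**Assumption 2.** As $n\to\infty$, the quantities $p$, $m$ and $\theta^{(0)}$ are fixed, and:

(i) $\eta_t=\eta t^{-\alpha}$ with fixed $\alpha\in(1/2,1)$ and $\eta\in(0,1/L]$;

(ii) $K$ is bounded away from zero, and $\sigma_1$ and $\mu$ are bounded;

(iii) $\omega:=MT^{\alpha-1}\to0$.

Assumption 1 is uniform in the record because privacy concerns all datasets. Condition (iii) makes each block longer than the relaxation time $1/\eta_T$, as batch means require. Condition (ii) implies $T=O(n^2)$.

Fix $z_1,\dots,z_{n-1}$ and let the last record $z$ vary. We generate $I_t$ as follows. Draw a uniform $m$-subset $J_t$ of $\{1,\dots,n-1\}$, a uniform element $i_t$ of $J_t$, and an independent $\beta_t\sim\mathrm{Bernoulli}(m/n)$. If $\beta_t=1$, replace $i_t$ by $n$.

Let $\theta^\circ$ minimize the average loss of the $n-1$ fixed records. With independent $Z_j\sim N(0,I_p)$, define $U=(U_1,\dots,U_M)$ by

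$$U_j=Z_j+\rho\sum_{t\in\mathcal B_j}\beta_ta_t(z),\qquad a_t(z)=\frac{\nabla l(z;\theta^\circ)-\nabla l(z_{i_t};\theta^\circ)}{\Delta}.\tag{4}$$

Up to scaling and a shift that does not involve $z$, $U_j$ is the noisy average of the $mB$ gradients in block $j$, all evaluated at $\theta^\circ$.

Call the fixed records *homogeneous* if they all equal one point $z_0$ that does not depend on $n$. In that case $a_t(z)=a(z):=\nabla l(z;\theta^\circ)/\Delta$.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that $\rho$ is bounded.

(i) There is a Markov kernel, not depending on $z$, that maps $((i_t)_{t\le T},U)$ to within total variation distance $C(\omega+n^{-c})$ of $Y$. The positive constants $C,c$ do not depend on the records.

(ii) If the fixed records are homogeneous, then for every $\tau>0$ there is a Markov kernel, not depending on $z$, that maps $Y$ to within total variation distance $o(1)$ of $U+N(0,\tau I)$.

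A central limit theorem for the iterates would not give this result, because its remainder can be much larger than the privacy noise. We instead condition on everything except the block means of the noise. These act as random linear terms in the loss, so the change of variables from objective perturbation applies (Chaudhuri, Monteleoni and Sarwate, 2011; see Watkins and Arora, 2026, for gradient descent on a perturbed objective).

A second difficulty is that a record used in one block also affects later blocks. Conditioning on the times of use would lose too much when $M\asymp K^2$. We therefore split the Gaussian noise among the blocks and keep those times hidden.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold and that $K$, $M$ and $\mu$ are fixed. Let $N_1,\dots,N_M$ be independent $\mathrm{Poisson}(K/M)$ variables. The worst-case profile of $Y$ has limit superior at most $\mathbb E\,\delta_{\rho\|N\|}(\varepsilon)$. For homogeneous neighbors with last records $z,z'$, the profile converges to that of $(Z_j+\rho N_ja(z))_j$ and $(Z_j+\rho N_ja(z'))_j$.

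For $M=1$ and $z'=z_0$, this is the Poisson limit of the linear-loss formula of Steinke et al. (2025). It is exact here for the average under a nonlinear loss.

## 3 Limiting Privacy of the Block Averages

We now let the number of epochs grow.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, $K\to\infty$ and $M/K^2\to\gamma\in[0,\infty]$. Suppose also that (2) converges to a positive limit, again written $\mu$.

(i) If $\gamma<\infty$, then $Y$ is asymptotically $\mu_\gamma$-GDP, with $\mu_\gamma$ given by (3).

(ii) Consider homogeneous neighbors with last records $z,z'$, and put $a=a(z)$ and $a'=a(z')$. If $\gamma<\infty$, the profile of $Y$ converges to $\delta_\nu$, where
$$\nu^2=\frac1\gamma\Big(e^{\gamma\mu^2\|a\|^2}+e^{\gamma\mu^2\|a'\|^2}-2e^{\gamma\mu^2a^\top a'}\Big).\tag{5}$$
For $\gamma=0$, this is read as $\nu=\mu\|a-a'\|$.

(iii) If $\gamma=\infty$ and $a\ne a'$, the total variation distance between the two laws of $Y$ tends to one.

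Formula (5) equals (3) when $0,a,a'$ form an equilateral triangle of side one. Section 5 shows that this occurs, so part (i) is sharp. Part (iii) applies to every loss for which two records have different minimizers. For $\mu=1$, the values of $\mu_\gamma$ at $\gamma=0.1,\ 1,\ 4$ are about $1.04,\ 1.46,\ 4.86$.

When $M=o(K^2)$, the theorem justifies the calibration

$$\sigma_1=\frac{\Delta\sqrt T}{n\mu}=\frac\Delta\mu\sqrt{\frac K{mn}}.\tag{6}$$

The privacy term in the covariance of $\bar\theta_T$ is then $\Delta^2A^{-2}/(n\mu)^2$. Xia, Zhang and Cai reach this order with $T\asymp n^2$. Here $T/n$ may diverge arbitrarily slowly.

An asymptotic GDP statement allows an additive $o(1)$ in $\delta$, whereas applications usually require $\delta\ll1/n$. The next theorem covers that range and allows $\mu\to0$.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that $K\ge\sqrt M\log^{12}n$. There is a sequence $\epsilon_n\to0$ with the following property. For every $D>0$, all sufficiently large $n$ and all $\varepsilon\in[0,\log n]$, the release $Y$ is

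$$\Big(\varepsilon+\epsilon_n,\ (1+\epsilon_n)\,\delta_{(1+\epsilon_n)\mu}(\varepsilon)+n^{-D}\Big)\text{-DP}.$$

## 4 Confidence Intervals from the Block Averages

Every statistic in this section is a function of $Y$ and inherits its privacy. Define

$$\widehat\Sigma=\frac{mB}{M-1}\sum_{j=1}^M(Y_j-\bar\theta_T)^{\otimes2},\qquad\widehat V_M=\frac m{MT}\sum_{j=1}^M\Big\{B\sum_{k\le j}(Y_k-\bar\theta_T)\Big\}^{\otimes2},$$

where $x^{\otimes2}=xx^\top$. The first is a batch-means estimator; see Chen et al. (2020), and Zhu and Dong (2021) for a fixed number of batches. The second is the random scaling matrix of Lee et al. (2022), computed on a grid. The matrix used by Xia, Zhang and Cai is $\widehat V_T$, which has blocks of length one.

**Theorem 4.** Suppose that Assumptions 1 and 2 hold, the records are i.i.d., $\sigma_1\to0$ and $M\ge2$. If $V_{ii}>0$, the Student interval

$$\bar\theta_{T,i}\pm t_{M-1,\,1-\tau/2}\big\{(1+1/K)\,\widehat\Sigma_{ii}/n\big\}^{1/2}\tag{7}$$

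covers $\theta_i^*$ with probability tending to $1-\tau$. If $M\to\infty$, then also $\widehat\Sigma\to V$ and $\widehat V_M-\widehat V_T\to0$ in probability.

For fixed $\mu$, the calibration (6) gives $\sigma_1\to0$ whenever $T=o(n^2)$. Take $K\to\infty$ and $M\to\infty$ with $M=o(K^2)$. Then the estimate, a consistent covariance matrix and all the intervals are jointly asymptotically $\mu$-GDP. This is already the worst-case cost of the estimate alone. Moreover, the length of (7) is asymptotically that of the nonprivate full-sample Wald interval.

## 5 Examples

### 5.1 Mean Estimation

Let $l(z;\theta)=\|\theta-z\|^2/2$ on a data domain of diameter $\Delta$. Assumption 1 holds, and $a(z)=(z_0-z)/\Delta$. By Theorem 2(ii), the constant in (6) cannot be reduced, even for $M=1$. If the domain contains an equilateral triangle of side $\Delta$, then (3) is attained for every finite $\gamma$. The same difference of exponentials appears in the one-step Rényi bound of Birrell et al. (2024).

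### 5.2 Penalized Logistic Regression

For $y\in\{0,1\}$ and $\|x\|\le R$, let

$$l(z;\theta)=\log(1+e^{x^\top\theta})-yx^\top\theta+\lambda\|\theta\|^2/2.$$

Assumption 1 holds with $\Delta=2R$, $L=\lambda+R^2/4$ and $L_2=R^3/4$. The target $\theta^*$ is the penalized population minimizer.

Take $m=1$, $T=n^2$ and $\sigma_1=\Delta/2$. The trajectory bound of Dong, Roth and Su (2022, Corollary 5.4) gives the GDP parameter $\{2e^4\Phi(3)+6\Phi(-1)-4\}^{1/2}\approx10.3$, where $\Phi$ is the standard normal distribution function. Theorem 2 gives the parameter $2$ for any $o(T^{1-\alpha})$ block averages of the same run.

## 6 Conclusion and Discussion

For privacy purposes, averaging small-batch iterates over a long block acts like one large batch. A run of $K$ epochs can release $o(K^2)$ such averages under the full-batch guarantee, and this suffices for efficient inference.

The results are asymptotic in fixed dimension. Our constants are not explicit, so they do not provide a finite-sample accountant. The proofs use uniform strong convexity, which excludes unpenalized logistic regression. We have not determined the privacy of the ungridded matrix $\widehat V_T$, or the form of (3) for blocks shorter than the relaxation time.

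# Supplementary Material

## A Definitions and Conventions

Throughout, $n$ is large, and $C,c$ are positive constants that do not depend on the records. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$, uniformly in the records. Two laws are *$(\varepsilon,\delta)$-close* if their profile at $\varepsilon$ is at most $\delta$ in both orders. Their total variation distance is then at most $\varepsilon+\delta$.

Put $q=m/n$, $\ell=\log^2n$, $s=\sigma_1/\sqrt B$ and $\bar\omega=\omega+n^{-c}$. Let $j(t)$ be the block containing $t$. The definitions give

$$\rho s=\frac{\Delta}{mB},\qquad qB\rho=\frac\mu{\sqrt M},\qquad B\omega=T^\alpha,\qquad q\le Cs.\tag{8}$$

Since $M\le T^{1-\alpha}$ and $T=O(n^2)$, each of $s$, $M/n$, $M/B$, $MT^{-\alpha}$ and $qT^{1-\alpha}$ is at most $n^{-c}$.

For $x=(x_1,\dots,x_M)\in(\mathbb R^p)^M$, write $|x|_\infty=\max_k\|x_k\|$ and $|x|_1=\sum_k\|x_k\|$. On vectors that vanish before block $j$, define

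$$\|x\|_{(j)}^2=\sum_{k\ge j}2^{k-j+1}\|x_k\|^2.$$

The same symbol denotes the operator norm of maps from $\mathbb R^p$ into this space.

**Decomposition of the run.** Write $\xi_t=u_{j(t)}+\tilde\xi_t$, where $u_j$ is the mean of the noise in block $j$. Then $Z=u/s$ is standard normal. The three objects $Z$, $\beta=(\beta_t)$ and $W=(J_t,i_t,\tilde\xi_t)_{t\le T}$ are independent. Put

$$g_t(\theta)=\frac1m\sum_{i\in J_t}\nabla l(z_i;\theta),\qquad b_t(\theta)=\frac{\nabla l(z;\theta)-\nabla l(z_{i_t};\theta)}m.$$

The minibatch gradient is $g_t+\beta_tb_t$, and $b_t$ is bounded and Lipschitz. For fixed $W$, let $F^\beta(u)$ be the vector of block averages, so that $Y=F^\beta(u)$. The map $F^0$, obtained with $\beta=0$, does not involve $z$.

Let $\theta_t^0$ be the run with $\beta=0$ and $u=0$, and put $H_t^0=\nabla g_t(\theta^0_{t-1})$. These depend only on $W$ and the fixed records.

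**Linear recursions.** Call $(H_t)$ *admissible* if each $H_t$ is symmetric with spectrum in $[\lambda,L]$. Put

$$P_{t,r}=(I-\eta_tH_t)\cdots(I-\eta_{r+1}H_{r+1}),\qquad\pi_{t,r}=\exp\Big(-\frac\lambda3\sum_{i=r+1}^t\eta_i\Big).$$

Then

$$\|P_{t,r}\|\le\pi_{t,r}^3,\qquad\eta_r\pi_{t,r}\le C\eta_t,\qquad\sum_{t\ge r}\eta_t\pi_{t,r}\le C,\qquad\sum_{r\le t}\eta_r\pi_{t,r}\le C.\tag{9}$$

The second bound holds because $\log(\eta_{i-1}/\eta_i)\le\lambda\eta_i/3$ for all but finitely many $i$. The last two follow by comparison with an integral. Consequently, a solution of $d_t=(I-\eta_tH_t)d_{t-1}-\eta_tf_t$ started from zero satisfies

$$\sup_t\|d_t\|\le C\sup_t\|f_t\|,\qquad\sum_t\|d_t\|\le C\sum_t\|f_t\|,\qquad\sum_t\eta_t\|d_t\|\le C\sum_t\eta_t\|f_t\|.\tag{10}$$

## B Lemmas

For an admissible sequence and $r\in\mathcal B_j$, define

$$G_r=\eta_r\sum_{t=r}^{jB}P_{t,r},\qquad R_j=\frac1B\sum_{r\in\mathcal B_j}G_r.$$

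Both are bounded, by (9). The first lemma replaces an arbitrary input by a blockwise constant input that has the same effect on the block averages.

**Lemma 1.** The following hold for every admissible sequence.

(i) $h^\top R_jh\ge c\|h\|^2$ for all $h$. For two admissible sequences, $\|R_j-R_j'\|\le CB^{-1}\sum_{t\in\mathcal B_j}\|H_t-H_t'\|$.

(ii) For every $(f_t)$, there is a unique $h=\mathcal Sf\in(\mathbb R^p)^M$ such that the solution of
$$d_t=(I-\eta_tH_t)d_{t-1}-\eta_t(f_t-h_{j(t)}),\qquad d_0=0,\tag{11}$$
sums to zero on each block. The map $\mathcal S$ is linear. With $\bar f_k=B^{-1}\sum_{t\in\mathcal B_k}\|f_t\|$,
$$\|h_j\|\le C\sum_{k\le j}4^{k-j}\bar f_k.$$

(iii) Let $\mathcal S_tb$ be the value of $\mathcal S$ on the input that equals $b$ at time $t\in\mathcal B_j$ and zero elsewhere. It vanishes before block $j$, and its $j$th block is $R_j^{-1}G_tb/B$. For $k>j$, its $k$th block has norm at most $C4^{j-k}(\pi_{jB,t}+\omega)\|b\|/B$.

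*Proof.* Let $\|h\|=1$. Then $R_jh$ is the average over $\mathcal B_j$ of the solution of

$$h=H_td_{t-1}+(d_t-d_{t-1})/\eta_t,\qquad d_{(j-1)B}=0.$$

By (10), $\|d_t\|\le C$, and so $\|d_t-d_{t-1}\|\le C\eta_t$. For any bounded sequence $w_t$, summation by parts gives $B^{-1}\sum_{t\in\mathcal B_j}(w_t-w_{t-1})/\eta_t=O(\omega)$. Averaging the display therefore gives $LB^{-1}\sum\|d_{t-1}\|\ge1-C\omega$.

Now take the inner product of the display with $(d_t+d_{t-1})/2$ and average. This yields

$$h^\top R_jh\ge\frac\lambda B\sum_{t\in\mathcal B_j}\|d_{t-1}\|^2-C\omega-CB^{-\alpha}\ge\frac\lambda{2L^2}.$$

The difference of the solutions for two sequences is driven by $(H_t-H_t')d'_{t-1}$, so (10) completes (i).

For (ii), the condition on block $j$ reads

$$R_jh_j=\frac1B\sum_{r\in\mathcal B_j}G_rf_r-\frac1B\sum_{t\in\mathcal B_j}P_{t,(j-1)B}\,d_{(j-1)B}.$$

It determines $h_1,h_2,\dots$ in turn. Put $D_0=0$ and $D_j=\|d_{jB}\|/(B\eta_{jB})$. By (i) and (9),

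$$\|h_j\|\le C(\bar f_j+D_{j-1}),\qquad D_j\le C\pi_{jB,(j-1)B}D_{j-1}+\frac CB\sum_{r\in\mathcal B_j}\pi_{jB,r}\|f_r\|+C\omega\|h_j\|.$$

Since $\pi_{jB,(j-1)B}\le e^{-c/\omega}$ and $\omega\to0$, it follows that

$$D_j\le\frac{D_{j-1}}4+\frac CB\sum_{r\in\mathcal B_j}(\pi_{jB,r}+\omega)\|f_r\|.$$

Iterating proves (ii) and (iii). ∎

**Lemma 2.** Let $e_t=(I-\eta_tH_t)e_{t-1}-\eta_t\zeta_t$, where $(H_t)$ is predictable and admissible. Suppose that $\|e_0\|\le C\varsigma$, and that the $\zeta_t$ are martingale differences with conditional moments of order $2k$ at most $C_k\varsigma^{2k}$ for every integer $k\ge1$. Then $\mathbb E\|e_t\|^{2k}\le C_k'(\varsigma^2\eta_t)^k$.

*Proof.* This is the standard moment recursion. Rescale so that $\varsigma=1$. Taylor expansion gives

$$\mathbb E\|e_t\|^{2k}\le(1-\lambda\eta_t)\mathbb E\|e_{t-1}\|^{2k}+C\eta_t^2\,\mathbb E\|e_{t-1}\|^{2k-2}+C\eta_t^{2k}.$$

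Induct on $k$ and then on $t$, using $(\eta_{t-1}/\eta_t)^k=1+o(\eta_t)$. ∎

Lemma 2 applies with $\varsigma=1$ to the distance from (1) to the empirical minimizer, uniformly over datasets. Indeed, a minibatch gradient is within $\Delta$ of the full gradient, and all empirical minimizers lie in a bounded set.

From now on, $\mathcal S$ refers to the sequence $H^0$ unless stated otherwise. Let $\mathcal S_t^*b$ equal $b/B$ in block $j(t)$ and zero elsewhere. Define

$$v_t=s^{-1}\mathcal S_t\,b_t(\theta^0_{t-1}),\qquad v_t^*=s^{-1}\mathcal S_t^*\,b_t(\theta^\circ).$$

Then $U=Z+\sum_t\beta_tv_t^*$. By Lemma 1(iii) and (8), both $v_t$ and $v_t^*$ have norm at most $C\rho$ in $\|\cdot\|_{(j(t))}$.

**Lemma 3.** Outside a set of $W$ of negligible probability, for all $j$ and $z$,

$$\sum_{t\in\mathcal B_j}\|\mathcal S_t-\mathcal S_t^*\|_{(j)}\le C\bar\omega,\qquad\frac1B\sum_{t\in\mathcal B_j}\|v_t-v_t^*\|_{(j)}\le C\rho\bar\omega.$$

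*Proof.* The run with $\beta=0$ and the full noise is DP-SGD on the $n-1$ fixed records. By (10), it differs from $\theta_t^0$ by at most $C|u|_\infty$. Lemma 2 with arbitrarily large $k$, Gaussian tails and a union bound give

$$\|\theta_t^0-\theta^\circ\|\le n^{-c}\qquad\text{for all }\sqrt B-1\le t\le T,\tag{12}$$

except with negligible probability.

Let $A^\circ=\mathbb E\nabla g_t(\theta^\circ)$, and take $r\in\mathcal B_j$ with $r\ge\sqrt B$. Telescoping $P_{t,r}$ gives

$$A^\circ G_r-I=\sum_{t=r}^{jB-1}(\eta_r-\eta_{t+1})A^\circ P_{t,r}+\sum_{t=r}^{jB-1}\eta_{t+1}(A^\circ-H^0_{t+1})P_{t,r}+(\eta_rA^\circ-I)P_{jB,r}.$$

Since $\eta_r-\eta_{t+1}\le C\eta_rr^{\alpha-1}\sum_{i=r}^t\eta_i$, the first sum is $O(r^{\alpha-1})$ by (9).

In the second sum, (12) lets us replace $H^0_{t+1}$ by $\nabla g_{t+1}(\theta^\circ)$ at a cost of $Cn^{-c}$. Given $\tilde\xi$, the result is a martingale with increments bounded by $C\eta_{t+1}\pi_{t,r}$. By Azuma's inequality, applied entrywise, it is at most $C\sqrt{\eta_r}\log n$ for all $r$, except with negligible probability. Thus

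$$\|G_r-(A^\circ)^{-1}\|\le C(n^{-c}+\pi_{jB,r}).$$

We have $B^{-1}\sum_{r\in\mathcal B_j}\pi_{jB,r}\le C\omega$, and the times $r<\sqrt B$ make up a fraction at most $B^{-1/2}$ of a block. Hence $\|R_j-(A^\circ)^{-1}\|\le C\bar\omega$ and $B^{-1}\sum_r\|R_j^{-1}G_r-I\|\le C\bar\omega$. Lemma 1(iii) now gives the first claim. The second follows from the first and (12), because $b_t$ is bounded and Lipschitz. ∎

The next lemma linearizes the effect of the last record at the level of densities.

**Lemma 4.** Suppose that $\rho$ is bounded. Each $F^\beta$ is a $C^1$ diffeomorphism. Let $X=(F^0)^{-1}(Y)$. Outside a set of $\beta$ of negligible probability, $\sum_t\eta_t\beta_t\le C\ell$ and the following holds for every $W$. Given $(W,\beta)$, the laws of $X/s$ and $Z+\sum_t\beta_tv_t$ are $(\varepsilon_\beta,\delta)$-close, where $\delta$ is negligible and

$$\varepsilon_\beta=C\ell^2\rho\sum_t\eta_t\beta_t+n^{-c}.$$

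*Proof.* The Jacobian of $F^\beta$ is block lower triangular. Its diagonal blocks are $-R_j$, computed from the minibatch Hessians along the run. By Lemma 1(i), each map $u_j\mapsto-F_j^\beta(u)$ is strongly monotone, and hence bijective. So $F^\beta$ is a diffeomorphism.

Define $h(x)=x-(F^\beta)^{-1}(F^0(x))$. Then $X=u+h(X)$, and $X$ has conditional density

$$\varphi_s(x-h(x))\,|\det(I-\nabla h(x))|,\tag{13}$$

where $\varphi_s$ is the $N(0,s^2I)$ density. We compare (13) with $\varphi_s(x-h^0)$, where $h^0=s\sum_t\beta_tv_t$.

*Step 1: the sampling pattern.* A sum of independent variables in $[0,C]$ with mean $\nu$ exceeds $\ell(1+\nu)$ with probability at most $e^{-c\ell}$. Let $N_j=\sum_{t\in\mathcal B_j}\beta_t$. By (9), outside a negligible set of $\beta$ we have, for all $j$ and $t$,

$$N_j\le\ell(qB+1),\qquad\sum_t\beta_t\le C\ell K,\qquad\sum_t\eta_t\beta_t\le C\ell,\qquad\sum_{r\le t}\eta_r\pi_{t,r}^3\beta_r\le C\ell(q+\eta_t).$$

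Fix such a $\beta$. By (8) and the boundedness of $\rho$, we have $N_j/B\le C\ell s$.

*Step 2: size of the perturbation.* Let $\theta_t$ be the run with $\beta=0$ and block noise $x$. Let $\theta_t^\beta$ be the run with pattern $\beta$ and block noise $x-h(x)$. Their difference $d_t=\theta_t^\beta-\theta_t$ sums to zero on every block. It solves (11) with input $\beta_tb_t(\theta^\beta_{t-1})$ and the admissible matrices

$$\bar H_t=\int_0^1\nabla g_t(\theta_{t-1}+yd_{t-1})\,dy.$$

Lemma 1(ii), (10) and Step 1 give, for every $x$,

$$|h(x)|_\infty+|h^0|_\infty\le C\ell s,\qquad\|d_t\|\le C\ell(\eta_t+s),$$

$$\sum_t\|d_t\|\le C\ell K,\qquad\sum_t\eta_t\|d_t\|\le C\sum_t\eta_t\beta_t+C\ell sT^{1-\alpha}.$$

In particular, for a large constant $C_0$, both densities put negligible mass outside $\{|x|_\infty\le C_0\ell s\}$. Fix $x$ in this set. Then $\|\theta_t-\theta_t^0\|\le C\ell s$ by (10).

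*Step 3: the Gaussian factor.* Rewrite the recursion for $d_t$ using $H^0$ in place of $\bar H$. Uniqueness in Lemma 1(ii) gives $h(x)-h^0=\mathcal Sf$, where

$$f_t=\beta_t\{b_t(\theta^\beta_{t-1})-b_t(\theta^0_{t-1})\}+(\bar H_t-H_t^0)d_{t-1}.$$

By Step 2, $\|f_t\|\le C\ell(\eta_t+s)(\beta_t+\|d_{t-1}\|)$. Therefore

$$\Big|\log\frac{\varphi_s(x-h(x))}{\varphi_s(x-h^0)}\Big|\le\frac{C\ell}s|h(x)-h^0|_1\le C\ell\rho\sum_t\|f_t\|\le C\ell^2\rho\Big(\sum_t\eta_t\beta_t+\ell sT^{1-\alpha}+\ell sK\Big).$$

The last two terms contribute at most $n^{-c}$, since $\rho sT^{1-\alpha}\le CMT^{-\alpha}$ and $\rho sK\le CM/n$.

*Step 4: the determinant.* The determinant in (13) is $\prod_j\det R_j/\det R_j^\beta$, with the two matrices computed along the runs of Step 2. The minibatch Hessians of these runs differ by at most $C(\beta_t+\|d_{t-1}\|)$. By Lemma 1(i), the logarithm of the determinant is at most $C\ell K/B\le C\ell M/n$ in absolute value. Together with Step 3, this proves the lemma. ∎

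Let $\mathsf H$ be the $L^2$ distance between square roots of densities. It dominates total variation and contracts under Markov kernels, and its square is subadditive over products.

For $Z$ standard normal in a Euclidean space, put $\mathcal E_v=\exp(\langle v,Z\rangle-\|v\|^2/2)$. Then

$$\|\mathcal E_v-\mathcal E_w\|_{L^2}^2=e^{\|v\|^2}+e^{\|w\|^2}-2e^{\langle v,w\rangle}.\tag{14}$$

**Lemma 5.** Let $w_t,w_t'$ be deterministic vectors of bounded norm. With constants independent of the dimension,

$$\mathsf H\Big(Z+\sum_t\beta_tw_t,\ Z+\sum_t\beta_tw_t'\Big)\le Cq\sum_t\|w_t-w_t'\|,$$

$$\mathsf H\Big(Z+\sum_t\beta_tw_t,\ Z+q\sum_tw_t\Big)\le Cq\sum_t\|w_t\|^2.$$

*Proof.* Change one summand at a time. The other summands form a common independent shift, so it suffices to treat a single term.

In the first case, the two densities relative to the law of $Z$ are at least $1-q$, and they differ by $q(\mathcal E_w-\mathcal E_{w'})$. For bounded vectors, (14) gives $\|\mathcal E_w-\mathcal E_{w'}\|_{L^2}\le C\|w-w'\|$.

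In the second case, $\mathsf H^2$ is at most the chi-squared divergence, which equals

$$\mathbb E\exp\{(\beta_1-q)(\beta_2-q)\|w\|^2\}-1\le Cq^2\|w\|^4.\qquad∎$$

## C Proofs of Theorems

### C.1 Proof of Theorem 1 and Corollary 1

*Part (i).* Given $(i_t)$ and $U$, the kernel draws the rest of $W$ and returns $F^0(sU)$. Since $Y=F^0(X)$, it suffices to compare $X/s$ with $U$ given $W$.

We have $\mathbb E\varepsilon_\beta\le C\ell^2qT^{1-\alpha}+n^{-c}$. So, by Lemma 4, $X/s$ is within total variation distance $Cn^{-c}$ of $Z+\sum_t\beta_tv_t$.

Now split $Z=Z^{(0)}+\sum_{j=1}^MZ^{(j)}$ into independent Gaussian vectors with independent blocks. For $j\ge1$, block $k$ of $Z^{(j)}$ has covariance $2^{-(k-j+1)}I$ if $k\ge j$, and is zero otherwise. Block $k$ of $Z^{(0)}$ has covariance $2^{-k}I$. Each $Z^{(j)}$ with $j\ge1$ is standard normal for $\|\cdot\|_{(j)}$, and

$$Z+\sum_t\beta_tv_t=Z^{(0)}+\sum_{j=1}^M\Big(Z^{(j)}+\sum_{t\in\mathcal B_j}\beta_tv_t\Big).\tag{15}$$

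Given $W$, the summands are independent. The same representation holds for $U$, with $v_t^*$ in place of $v_t$. For $W$ as in Lemma 3, Lemma 5 and (8) give

$$\mathsf H^2\Big(Z+\sum_t\beta_tv_t,\ U\Big)\le C\sum_j\Big(q\sum_{t\in\mathcal B_j}\|v_t-v_t^*\|_{(j)}\Big)^2\le C\mu^2\bar\omega^2.\tag{16}$$

This proves (i).

*Part (ii).* Let $\vartheta_t$ be noiseless gradient descent on $l(z_0;\cdot)$ from $\theta^{(0)}$, and let $\bar\vartheta$ be its vector of block averages. In this part, $\mathcal S$ is computed from the deterministic matrices $\nabla^2l(z_0;\vartheta_{t-1})$. The first bound of Lemma 3 still holds, because $\vartheta_t$ satisfies (12) and the martingale term vanishes.

Let $\mathcal A$ map a blockwise constant input of the corresponding linear recursion to the block averages of its solution. It is invertible by Lemma 1(i). An arbitrary input $f$ produces the block averages $\mathcal A\mathcal Sf$.

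By (i), we may replace $Y$ with $F^0(sU)$. Let $e_t$ be the difference between that run and $\vartheta_t$. It solves the linear recursion with input $sU_{j(t)}+\tilde\xi_t+r_t$, where $\|r_t\|\le C\|e_{t-1}\|^2$. Hence

$$s^{-1}\mathcal A^{-1}\{F^0(sU)-\bar\vartheta\}=U+s^{-1}\mathcal S\tilde\xi+s^{-1}\mathcal Sr.\tag{17}$$

We first bound the last term. Except with negligible probability, $|sU-u|_\infty\le C\ell s$. Then $\|e_t\|\le\|e_t'\|+C\ell s$, where $e_t'$ is the corresponding difference for block noise $u$. Lemma 2 with $\varsigma=\sigma_1$ gives $\mathbb E\|e_t'\|^4\le C\sigma_1^4\eta_t^2$. The average of $\eta_t$ over $\mathcal B_j$ is at most $C(jB)^{-\alpha}$. Lemma 1(ii) and Young's convolution inequality therefore give

$$\|s^{-1}\mathcal Sr\|^2\le Cs^{-2}\sum_j\bar r_j^{\,2}=O_p\big(B^{1-2\alpha}+\ell^4M/B\big)=o_p(1).$$

Next, $s^{-1}\mathcal S\tilde\xi=s^{-1}\sum_t(\mathcal S_t-\mathcal S_t^*)\xi_t$ is centered Gaussian and independent of $U$. Its covariance $\Omega$ does not depend on $z$. Since $\|\mathcal S_t-\mathcal S_t^*\|_{(j)}\le C/B$, Lemma 3 gives

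$$y^\top\Omega y\le B\sum_j\sum_{t\in\mathcal B_j}\|\mathcal S_t-\mathcal S_t^*\|_{(j)}^2\sum_{k\ge j}2^{-(k-j+1)}\|y_k\|^2\le C\bar\omega\|y\|^2.$$

The required kernel computes $s^{-1}\mathcal A^{-1}(Y-\bar\vartheta)$ and adds independent $N(0,\tau I-\Omega)$ noise. This covariance is eventually at least $\tau I/2$, so removing the last term of (17) changes the law by $o(1)$ in total variation. What remains is $U+N(0,\tau I)$.

*Corollary 1.* Given $\beta$ and $(i_t)$, the two laws of $U$ are Gaussian, with means at distance at most $\rho\|N\|$. Joint convexity of the profile, part (i) and the Poisson limit of the counts give the worst-case bound. For homogeneous neighbors, part (i) bounds the limit from above. Part (ii) with $\tau\downarrow0$ gives the matching lower bound. ∎

### C.2 Proof of Theorem 2

Condition on $(i_t)$, and write $a_t=a_t(z)$ and $a_t'=a_t(z')$. Assumption 1 gives

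$$\|a_t\|\le1,\qquad\|a_t'\|\le1,\qquad\|a_t-a_t'\|\le1.$$

We first find the limiting profile of $U$ along an arbitrary sequence of such arrays.

*The case $\gamma=0$.* By Lemma 5, $U$ is within squared Hellinger distance $CM(qB\rho^2)^2=C\mu^4M/K^2\to0$ of $Z+q\sum_tv_t^*$. The two Gaussian means are at distance at most $\sqrt M\,qB\rho=\mu$. For homogeneous neighbors, the distance is exactly $\mu\|a-a'\|$.

*The case $0<\gamma<\infty$.* Put $\kappa=qB=K/M$. Then $\kappa\to0$, $M\kappa^2\to1/\gamma$ and $\rho^2\to\gamma\mu^2$. Set $\beta$ to zero in every block with $N_j\ge3$. This changes the law by at most $M\kappa^3\to0$ in total variation.

The density of $U_j$ relative to $N(0,I)$ is now

$$p_j=1+\kappa f_j+\kappa^2r_j\ge1-\kappa,\qquad f_j=\frac1B\sum_{t\in\mathcal B_j}(\mathcal E_{\rho a_t}-1),$$

with $f_j$ and $r_j$ bounded in $L^3$. Define $p_j'$ and $f_j'$ likewise, and let $w_j=p_j'/p_j-1$. Under the first law, the $w_j$ are independent and centered, with

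$$\mathbb Ew_j^2=\kappa^2\|f_j-f_j'\|_{L^2}^2+O(\kappa^3),\qquad\mathbb E|w_j|^3=O(\kappa^3).$$

Pass to a subsequence on which $\kappa^2\sum_j\|f_j-f_j'\|_{L^2}^2\to\nu^2$. The third-moment bound gives $\max_j|w_j|\to0$ and $\sum_jw_j^2\to\nu^2$ in probability. By Lyapunov's theorem, the log-likelihood ratio $\Lambda=\sum_j\log(1+w_j)$ then converges to $N(-\nu^2/2,\nu^2)$. Hence the profile $\mathbb E(1-e^{\varepsilon+\Lambda})_+$ converges to $\delta_\nu(\varepsilon)$. For homogeneous neighbors, (14) gives (5).

For general arrays, put $b=e^{\rho^2/2}$, $x=e^{\rho^2\|a_t\|^2/2}$ and $y=e^{\rho^2\|a_t'\|^2/2}$. By (14),

$$\|\mathcal E_{\rho a_t}-\mathcal E_{\rho a_t'}\|_{L^2}^2\le x^2+y^2-2xy/b.$$

The right side is convex on $[1,b]^2$. Its values at the corners are $2-2/b$, $b^2-1$ and $2b^2-2b$, and the last is the largest. By convexity of the squared norm, $\|f_j-f_j'\|_{L^2}^2\le2b^2-2b$. Thus $\nu\le\mu_\gamma$.

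The arrays were arbitrary, so these bounds are uniform, and Theorem 1(i) proves part (i). It also gives the upper bound in part (ii). For the lower bound, $U+N(0,\tau I)$ is a rescaling of (4) with $\mu/\sqrt{1+\tau}$ in place of $\mu$. Apply Theorem 1(ii) and let $\tau\downarrow0$.

*Part (iii).* Fix $\gamma'\in(0,\infty)$. Merge consecutive blocks in groups of $\lfloor M/(\gamma'K^2)\rfloor$, and discard the incomplete last group. This postprocessing gives $M'\sim\gamma'K^2$ block averages of a run of length $T(1-o(1))$, to which part (ii) applies.

We may assume $\|a\|\ge\|a'\|$. Then $a\ne a'$ implies $\|a\|>0$ and $a^\top a'<\|a\|^2$. So (5) diverges as $\gamma'\to\infty$, and the total variation distance $\delta_\nu(0)$ tends to one. ∎

### C.3 Proof of Theorem 3

Say that two laws *match* if they are $(o(1),\delta)$-close with $\delta$ negligible, uniformly in the records. Matching is transitive and is preserved by Markov kernels and mixtures.

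Fix $W$ as in Lemma 3. Since $\rho\le C\log^{-12}n$, Lemma 4 shows that $X/s$ matches $Z+\sum_t\beta_tv_t$. We show that the latter matches $Z+q\sum_tv_t$.

Use the splitting (15), and work in the norm $\|\cdot\|_{(j)}$ for the $j$th summand. The centered vector $Q_j=\sum_{t\in\mathcal B_j}(\beta_t-q)v_t$ has summands bounded by $C\rho$, and

$$\mathbb E\|Q_j\|^2\le CqB\rho^2\le C/K.$$

Bernstein's inequality in Hilbert space (Pinelis, 1994) gives

$$\mathbb P(\|Q_j\|>y)\le2\exp\{-cy^2/(K^{-1}+\rho y)\}.$$

This is negligible at $y=\ell(\rho+K^{-1/2})\le C\log^{-4}n$. Truncate $Q_j$ at this level and recenter it. The recentering is negligible, since $\|Q_j\|\le CB$, so the law of (15) changes negligibly. We may thus assume that $Q_j$ is centered and $\|Q_j\|\le C\log^{-4}n$.

Let $\Lambda_j$ be the density of $Z^{(j)}+Q_j$ relative to $Z^{(j)}$, and let $k=\lceil\log^3n\rceil$. Take moments of $\Lambda_j$ under the Gaussian law. For independent copies $Q^1,\dots,Q^k$ of $Q_j$,

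$$\mathbb E\Lambda_j^k=\mathbb E\exp\Big(\sum_{i<i'}\langle Q^i,Q^{i'}\rangle\Big)\le1+Ck^2/K^2.$$

Indeed, the exponent is centered and bounded by one, and its terms are uncorrelated. The same calculation with two copies gives $\mathbb E(\Lambda_j-1)^2\le C/K^2$.

Jensen's inequality gives $\Lambda_j\ge e^{-C/K}$. Since $k\le K$, Taylor's theorem gives $\Lambda_j^{-k}\le1-k(\Lambda_j-1)+Ck^2(\Lambda_j-1)^2$. Thus $\Lambda=\prod_j\Lambda_j$ satisfies

$$\mathbb E\Lambda^{\pm k}\le\exp(Ck^2M/K^2)\le C.$$

By Markov's inequality, $\log\Lambda>1/\log n$ has negligible probability under the mixture. Likewise, $\log\Lambda<-1/\log n$ has negligible probability under the Gaussian law. The two product laws therefore match, and so do their sums.

Finally, the Cauchy–Schwarz inequality and the last bound in (16) give

$$\Big\|q\sum_t(v_t-v_t^*)\Big\|^2\le\sum_j\Big\|q\sum_{t\in\mathcal B_j}(v_t-v_t^*)\Big\|_{(j)}^2\le C\mu^2\bar\omega^2.$$

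The Gaussian means for $z$ and $z'$ are therefore at distance at most $(1+C\bar\omega)\mu$. Chain the matching for $z$, the Gaussian profile, and the matching for $z'$. A factor $e^\varepsilon\le n$ leaves negligible terms negligible. Applying $F^0$ and averaging over $W$ proves the theorem. ∎

### C.4 Proof of Theorem 4

Condition on the data. Let $\theta_n^*$ be the empirical minimizer, let $A_n$ be the empirical Hessian there, and put $e_t=\theta^{(t)}-\theta_n^*$. Let $\zeta_t$ be the minibatch gradient at $\theta_n^*$. Then

$$A_ne_{t-1}=-\zeta_t+(e_{t-1}-e_t)/\eta_t+\zeta_t'+r_t,$$

where $\|r_t\|\le C\|e_{t-1}\|^2$ and the $\zeta_t'$ are martingale differences. Lemma 2 gives $\mathbb E\|\zeta_t'\|^2\le C(\eta_t+\sigma_1^2)$.

Sum over a block. By summation by parts and Lemma 2, the second term contributes at most $C\eta_T^{-1/2}$ in $L^2$. So, uniformly in $j$,

$$\big\|\sqrt{mB}\,(Y_j-\theta_n^*)-\Psi_j\big\|_{L^2}\le C\big(\sqrt\omega+\sigma_1+B^{1/2-\alpha}\big)\to0,\qquad\Psi_j=-\sqrt{\frac mB}\,A_n^{-1}\sum_{t\in\mathcal B_j}\zeta_t.$$

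Given the data, the $\Psi_j$ are i.i.d. and centered, with bounded fourth moments. Their covariance tends to $V$ in probability. They are asymptotically normal, because the $\zeta_t$ are bounded and i.i.d. Standard M-estimation theory also gives $\sqrt n(\theta_n^*-\theta^*)\to N(0,V)$ in distribution.

If $M$ is fixed, these $M+1$ vectors converge jointly to independent $N(0,V)$ vectors, and

$$\sqrt n(\bar\theta_T-\theta^*)=\sqrt n(\theta_n^*-\theta^*)+(KM)^{-1/2}\sum_j\Psi_j+o_p(1).$$

The mean and variance of a Gaussian sample are independent, which gives the Student limit in (7). The case $M=1$ of the display also shows that $(1+1/K)^{-1/2}\sqrt n(\bar\theta_T-\theta^*)\to N(0,V)$.

If $M\to\infty$, the $L^2$ bound and Chebyshev's inequality give $\widehat\Sigma\to V$, and coverage follows from Slutsky's theorem. General sequences $M$ reduce to these two cases along subsequences.

For the last claim, let

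$$\mathbb B_T(y)=\sqrt{m/T}\sum_{t\le yT}(\theta^{(t)}-\bar\theta_T),\qquad y\in[0,1].$$

The uniform linearization lemma and the proof of Theorem 4 in Xia, Zhang and Cai (2025) show that $\mathbb B_T$ converges weakly to $V^{1/2}$ times a Brownian bridge when $cn\le T=O(n^2)$ and $\sigma_1\to0$. Assumption 1 implies their conditions on the loss. The matrices $\widehat V_M$ and $\widehat V_T$ are Riemann sums of $\mathbb B_T^{\otimes2}$ with meshes $1/M$ and $1/T$. Since the limit process is continuous, their difference tends to zero in probability. ∎
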